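# Polynomial Tunneling and Global Fast Equilibrium for SGD with Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with weight decay on a scale-invariant loss is known to equilibrate quickly inside an attracting basin. In the diffusion model, tunneling between basins takes time exponential in $\lambda_e^{-1/2}$, where $\lambda_e$ is the intrinsic learning rate. We show that batch normalization itself can remove this exponential time scale. With batch size $n$, the gradient of a normalized unit has a power tail of index $n-1$, even for Gaussian data. For noise of tail index $\alpha>1$, and Morse losses outside one explicit exceptional class, we determine the total variation mixing time of the discrete algorithm across all basins. Its order is $\lambda_e^{-1}$ for $\alpha<2$, $\lambda_e^{-1}\log\lambda_e^{-1}$ for $\alpha=2$, and $\lambda_e^{-\alpha/2}$ for $\alpha>2$. Thus for $\alpha<2$ the fast equilibrium conjecture holds in full, including independence of the initial parameter. A batch-normalized unit with $n\ge6$ mixes in $\Theta(\lambda_e^{-(n-1)/2})$ steps. We also prove polynomial mixing for a batch-normalized layer of any width under a fixed non-degenerate head, with no assumption on critical points.

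## 1. Introduction

### 1.1. Background and motivation

We study the iteration

$$w_{k+1}=(1-\lambda_e)w_k-\eta\nabla\mathcal L_{\mathcal B_k}(w_k).\tag{1}$$

The batches $\mathcal B_k$ are i.i.d., $\eta$ is the learning rate, and the **intrinsic learning rate** $\lambda_e$ is $\eta$ times the weight decay. Because of normalization, $\mathcal L_{\mathcal B}(tw)=\mathcal L_{\mathcal B}(w)$ for $t>0$.

**Conjecture 1.1 (Fast Equilibrium Conjecture; Li et al., 2020).** After $O(1/\lambda_e)$ steps, the law of the network output is close in total variation to an equilibrium that does not depend on $w_0$.

Wang & Wang (2022) analyzed a diffusion model of (1) with a Morse loss, isotropic noise and a frozen effective learning rate. They found three stages: descent into a basin, diffusion to a local equilibrium, and tunneling to the Gibbs measure. The first two end within time $O(1/\lambda_e)$, but the third needs time $\exp(\Theta(\lambda_e^{-1/2}))$. Li et al. (2022) proved fast mixing near a connected manifold of minimizers. Li et al. (2024) allowed several basins, by showing that a trajectory stays in its first basin for an exponentially long time.

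In all these results the fast equilibrium belongs to one basin. When there are several basins, it depends on $w_0$.

### 1.2. The Gaussian approximation and our goal

Tunneling is a rare event, so its rate is not determined by the covariance of the noise. This matters for batch normalization, which divides by a sample standard deviation that is occasionally very small. Our goal is to find the duration of tunneling for (1) itself, with the norm left free and without a diffusion approximation.

At a *fixed* step size, it is well understood that power tails give polynomial exit times through large jumps (Imkeller & Pavlyukevich, 2008; Şimşekli et al., 2019; Nguyen et al., 2019; Wang & Rhee, 2025). We borrow this idea. In (1), however, the effective step size is set by the squares of recent gradients. When their tail index is below 2, the largest square is comparable to the whole sum, a classical phenomenon (Darling, 1952). This is why the time $1/\lambda_e$ will appear for every such index.

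The singular behavior of small normalized batches is already visible in the gradient explosion rate $(n-2)/(n-3)$ of Yang et al. (2019). Lobacheva et al. (2021) studied a different source of large steps in (1), the collapse of the norm when gradients become small.

### 1.3. Our contributions

(1) We find the order of the global mixing time of (1) for every tail index $\alpha>1$ (Theorem 4.2, Corollary 4.3). It is $O(1/\lambda_e)$ exactly when $\alpha<2$.

(2) We show that batch normalization produces the index $n-1$ (Theorem 3.2), which gives the tunneling time $\lambda_e^{-(n-1)/2}$ (Corollary 4.4).

(3) We prove polynomial mixing for a normalized layer of arbitrary width, whatever its landscape (Theorem 4.5).

(4) We develop a coupling for the norm. One step of (1) is confined to a hyperplane, so a large jump can bring two runs into the same basin but cannot merge them. We merge them with a bounded number of further jumps, each of which reduces their distance by a power of $\lambda_e$ (Appendix E).

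### 1.4. Limitations

Batch normalization is exact, with no stabilizing constant in the denominator, and samples are drawn afresh from a density. A stabilizing constant or a finite data set would truncate the tail. The sharp results assume a Morse loss on one sphere, as in Wang & Wang (2022), so among our networks they cover a single unit. Theorem 4.5 needs at least as many outputs as units, and we make no attempt to optimize its exponent. Constants depend on the dimension and on the loss.

## 2. Preliminaries

### 2.1. Direction and norm

Let $d\ge2$ and $\mathbb S=\mathbb S^{d-1}$. Put

$$u=\frac{w}{|w|},\qquad \rho=\frac{(1-\lambda_e)|w|^2}{\eta},\qquad G(u)=\nabla\mathcal L_{\mathcal B}(u),\qquad \xi=\frac{G(u)}{\rho}.$$

Thus $1/\rho$ is the effective learning rate. Scale invariance gives $G(u)\in u^\perp$ and $\nabla\mathcal L_{\mathcal B}(w)=G(u)/|w|$. With a subscript $+$ for the next iterate, (1) is exactly

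$$u_+=\frac{u-\xi}{\sqrt{1+|\xi|^2}},\qquad \rho_+=(1-\lambda_e)^2\rho\,(1+|\xi|^2).\tag{2}$$

We write $P$ for the transition kernel and $\mathcal L=\mathbb E\mathcal L_{\mathcal B}$. Positive constants $c,C$ may change from line to line and never depend on $\lambda_e$ or $\eta$. All statements are for sufficiently small $\lambda_e$.

### 2.2. Noise and attracting basins

**Assumption 2.1 (Tail index $\alpha>1$).** Uniformly in $u\in\mathbb S$, we have $\mathbb P(|G(u)|>t)\le Ct^{-\alpha}$ for all $t>0$, and the law of $G(u)$ dominates the measure $c(1+|g|)^{-(d-1)-\alpha}dg$ on $u^\perp$.

**Assumption 2.2 (Regularity).** $\mathcal L$ is $C^2$, $\mathbb EG=\nabla\mathcal L$, and uniformly in $u,u'\in\mathbb S$,
$$\mathbb P\big(|G(u)-G(u')|>t|u-u'|\big)\le Ct^{-\alpha'}.$$
Here $\alpha'=\alpha$ if $\alpha\le2$, and $\alpha'$ is some number greater than 2 if $\alpha>2$.

Suppose $\mathcal L$ is Morse on $\mathbb S$. Denote its local minima by $z_i$, and their basins under the gradient flow by $U_i$. The basins are open and their union has full measure. Let
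$$B_i(r)=\{u\in\mathbb S:|u-z_i|\le r\},\qquad H_i=\{u\in\mathbb S:\langle u,z_i\rangle>0\}.$$
By (2), $H_i$ is the set of directions reachable from $z_i$ in one step. Write $i\to j$ if $H_i$ meets $U_j$. In particular, $i\to i$.

**Assumption 2.3 (Landscape).** $\mathcal L$ is Morse on $\mathbb S$. We exclude the case in which it has exactly two local minima, with $z_2=-z_1$, $U_1\subset H_1$ and $U_2\subset H_2$.

## 3. The batch-normalized model

### 3.1. Description of the layer

The parameters are $m$ vectors $w^1,\dots,w^m\in\mathbb R^d\setminus\{0\}$. A batch consists of $n$ independent samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R^{m'}$, stored as the rows of $X$ and $Y$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$. Set

$$Z^j=\sqrt n\,\frac{\Pi Xw^j}{|\Pi Xw^j|},\qquad \mathcal L_{\mathcal B}=\frac1{2n}\sum_{i=1}^n\big|f(Z_i^1,\dots,Z_i^m)-y_i\big|^2.\tag{3}$$

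The fixed head $f$ contains the activations and any later layers. Each unit has its own $u^j,\rho^j,G^j$, which obey (2).

**Assumption 3.1.** The map $f:\mathbb R^m\to\mathbb R^{m'}$ is $C^2$ and its differential is everywhere injective. The samples have a density that is bounded below by a positive constant on each compact set, and is $O((1+|x|+|y|)^{-N})$ for every $N$.

Some condition on $f$ is necessary, since two interchangeable units that start equal remain equal forever.

### 3.2. The tail created by normalization

**Theorem 3.2.** *Under Assumption 3.1, if $n\ge3$, each $G^j$ satisfies Assumption 2.1 with $\alpha=n-1$, uniformly in all the weights. If $m=1$ and $n\ge6$, Assumption 2.2 holds as well.*

## 4. The tunneling stage

### 4.1. Time scales

Define $\phi$ on $[1,\infty)$ by the table below. Define $b$ by $\phi(b)=\lambda_e$, and put $T=b^\alpha$.

| Tail index | $\phi(t)$ | Order of $b$ | Order of $T$ |
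|---|---|---|---|
| $1<\alpha<2$ | $t^{-\alpha}$ | $\lambda_e^{-1/\alpha}$ | $\lambda_e^{-1}$ |
| $\alpha=2$ | $t^{-2}\log(et)$ | $(\lambda_e^{-1}\log\lambda_e^{-1})^{1/2}$ | $\lambda_e^{-1}\log\lambda_e^{-1}$ |
| $\alpha>2$ | $t^{-2}$ | $\lambda_e^{-1/2}$ | $\lambda_e^{-\alpha/2}$ |

At $\rho\asymp b$, the growth of the norm balances weight decay. At that norm, $T$ is the waiting time for a step with $|\xi|\asymp1$. We put $\ell=\log(\rho/b)$ and identify $w$ with $(u,\ell)$.

### 4.2. Main theorems

Before time $T$, a trajectory descends and then stays near its minimum.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, let $K\subset U_i$ be compact and $A,r>0$. There are $t_0,C$ such that, for every $\epsilon>0$ and uniformly in $w_0\in K\times[-A,A]$,*
$$\mathbb P\big(u_k\in B_i(r)\text{ for all }t_0b\le k\le\epsilon T\big)\ge1-C\epsilon-o(1)\qquad(\lambda_e\to0).$$

After a constant multiple of $T$, the initial parameter is forgotten.

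**Theorem 4.2.** *Under Assumptions 2.1–2.3, the chain (1) has a unique stationary law $\pi$.*

*(i) For every $w_0\ne0$ and $k\ge0$,*
$$\operatorname{dist}_{\rm TV}\big(P^k(w_0,\cdot),\pi\big)\le C\Big(1+\sqrt{\rho_0/b}+\rho_0^{-1/2}\Big)e^{-ck/T}.$$

*(ii) If $j$ can be reached from every index by a chain of arrows, then $\liminf_{\lambda_e\to0}\pi(u\in B_j(r))>0$ for all $r>0$.*

Part (ii) separates $\pi$ from a low-temperature Gibbs measure. For example, if there are just two minima and they form an acute angle, both retain positive mass regardless of their depths.

Let $t_{\rm mix}$ be the first $k$ at which the distance in (i) is at most $1/4$ for all $w_0$ with $1\le\rho_0\le b$.

**Corollary 4.3.** *Under Assumptions 2.1–2.3, if $\mathcal L$ has at least two local minima, then $cT\le t_{\rm mix}\le CT$. In particular, $t_{\rm mix}=O(1/\lambda_e)$ if and only if $\alpha<2$.*

**Corollary 4.4.** *Consider (3) under Assumption 3.1, with $m=1$ and $n\ge6$. If $\mathcal L$ satisfies Assumption 2.3 and has at least two local minima, then*
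$$t_{\rm mix}=\Theta\big(\lambda_e^{-(n-1)/2}\big).$$

The last theorem makes no assumption on the landscape.

**Theorem 4.5.** *Consider (3) under Assumption 3.1, with any width $m$ and $n\ge4$. The chain has a unique stationary law $\pi$. There is $\beta$, depending only on $(n,d,m)$, such that for all initial weights and all $k$,*
$$\operatorname{dist}_{\rm TV}\big(P^k(w_0,\cdot),\pi\big)\le C\sum_{j=1}^m\Big(1+\sqrt{\rho_0^j/b}+(\rho_0^j)^{-1/2}\Big)e^{-c\lambda_e^\beta k},\qquad b=\lambda_e^{-1/2}.$$

## 5. Examples

**Additive noise.** Take any scale-invariant $\mathcal L$ satisfying Assumption 2.3, and let $\mathcal L_{\mathcal B}(w)=\mathcal L(w)+\langle\zeta,w\rangle/|w|$, where $\zeta$ is an isotropic Student vector with $\alpha$ degrees of freedom. The gradient noise is the projection of $\zeta$ onto $u^\perp$, which is again a Student vector. Also $|G(u)-G(u')|\le C(1+|\zeta|)|u-u'|$. So the assumptions hold, and every row of the table occurs.

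**Normalized linear regression.** Let $m=1$, $f(z)=z$, $n\ge6$ and $x\sim\mathcal N(0,I_d)$. Let $y$ be $\sum_{a=1}^d\mathrm{He}(x^{(a)})$ plus independent standard Gaussian noise, where $\mathrm{He}(t)=t^3-3t$.

Write $Xu=g=\bar g\mathbf 1+sZ$, with sample mean $\bar g$ and sample standard deviation $s$. Then $\bar g,s,Z$ are independent, and
$$\mathbb E\bar g^2=\frac1n,\qquad \mathbb Es^3=\mathbb Es,\qquad \mathbb EZ_1^2=1,\qquad \mathbb EZ_1^4=\frac{3(n-1)}{n+1}.$$
Since $\mathbb E[y_1\mid g]=\mathrm{He}(g_1)\sum_au_a^3$, we obtain
$$\mathcal L(u)=\text{const}-\mathbb E[Z_1y_1]=\text{const}+\frac{3(n-1)\,\mathbb Es}{n(n+1)}\sum_a u_a^3.$$

At a critical point of $\sum u_a^3$, all nonzero coordinates equal some $\mu$. The spherical Hessian is $3\mu$ on tangent directions within the support and $-3\mu$ off the support. Hence $\mathcal L$ is Morse, with the $d+1$ local minima $-e_1,\dots,-e_d$ and $\mathbf 1/\sqrt d$. Corollary 4.4 applies, although the data have moments of all orders.

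## 6. Discussions

### 6.1. Initial parameter independence

For $\alpha<2$, Theorem 4.2 gives both assertions of Conjecture 1.1. Total variation cannot increase under further training, so it also gives the strong form in Li et al. (2020), which allows an arbitrary fine-tuning schedule afterwards.

For large batches, the exponent $(n-1)/2$ is large. Our results are therefore consistent with the separate equilibria that Wang & Wang (2022) observed experimentally. They do not explain why such equilibria can have similar output statistics.

### 6.2. Open questions and future directions

**Question 6.1.** What is the optimal $\beta$ in Theorem 4.5? Leaving a basin may require large steps of several units in quick succession.

**Question 6.2.** Does Theorem 4.2(i) extend to manifolds of minima? What is the mixing time in the case excluded by Assumption 2.3?

## A. Proof of Theorem 3.2

Let $q\in\mathbb R^{n\times m}$ have rows $q_i=Df(Z_i)^\top(f(Z_i)-y_i)$ and columns $q^j$. Let $\Pi^j$ be the orthogonal projection onto $\{\mathbf 1,Xu^j\}^\perp$. Differentiating (3) gives

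$$G^j=\frac{X^\top\Pi^jq^j}{\sqrt n\,|v|},\qquad v=\Pi Xu^j\in\mathbf 1^\perp.\tag{4}$$

The rows $Z_i$ lie in a fixed cube. So for fixed $X$, the map $y_i\mapsto q_i$ is affine and onto, with bounded coefficients and singular values bounded below. Consequently, for each $R$ and uniformly in the weights,

$$\operatorname{Law}(X,q)\ge c_R\,\mathrm{Leb}\quad\text{on }\{|X|,|q|\le R\}.\tag{5}$$

*Lower bound.* By (5), we may compute with Lebesgue measure on a large bounded set. Use $Xu^j$ and the restriction of $X$ to $(u^j)^\perp$ as separate coordinates.

Since $n\ge3$, for each $v\neq0$ the set of $q$ with $1\le|\Pi^jq^j|\le2$ has volume at least $c$. For such $q$, integrating over the restriction of $X$ shows that $X^\top\Pi^jq^j/\sqrt n$ has density at least $c$ on the unit ball of $(u^j)^\perp$. Hence the law of $G^j$ dominates the density

$$c\int_{|v|\le1/(1+|g|)}|v|^{d-1}\,dv=c'(1+|g|)^{-(d-1)-(n-1)}.$$

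*Upper bound.* Let $S=1+|X|+|Y|$. The batch density is $O(S^{-N})$ for every $N$. The part of the shell $\{k\le S<k+1\}$ on which $|v|\le\epsilon S^3$ has volume at most $Ck^C\epsilon^{n-1}$. Summing over $k$ gives

$$\mathbb P(|v|\le\epsilon S^3)\le C\epsilon^{n-1}.\tag{6}$$

Since $|G^j|\le CS^2/|v|$, Assumption 2.1 follows.

*Regularity.* For $m=1$, a second differentiation gives $\|\nabla^2\mathcal L_{\mathcal B}(u)\|\le CS^3/|v|^2$. If $n\ge6$, then (6) bounds its moment of order $9/4$ uniformly in $u$.

Almost surely $\Pi X$ is injective on a given plane, so $\mathcal L_{\mathcal B}$ is $C^2$ along a given great circle. Minkowski's inequality yields $\|G(u)-G(u')\|_{L^{9/4}}\le C|u-u'|$, which is the required bound with $\alpha'=9/4$. By uniform integrability, $\mathbb E\nabla\mathcal L_{\mathcal B}$ and $\mathbb E\nabla^2\mathcal L_{\mathcal B}$ are continuous. Fubini's theorem along segments identifies them with $\nabla\mathcal L$ and $\nabla^2\mathcal L$. ∎

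## B. Control of the norm

From now on we write $\lambda$ for $\lambda_e$, and $[t]^+$ for $\max(t,0)$.

### B.1. One-step estimates

Let $\psi(t)=\min(t,t^2)$. Integrating the bounds in Assumption 2.1 gives, for $\rho\ge1$,

$$\mathbb E\psi(|\xi|)\le C\phi(\rho),\qquad \mathbb E\big[|\xi|^2;|\xi|\le1\big]\ge c\,\phi(\rho).\tag{7}$$

From the table, for $t,\rho\ge1$ and $\vartheta=\frac12\min(\alpha-1,1)$,

$$t^{-2}\phi(\rho)\le\phi(t\rho)\le t^{-1}\phi(\rho),\qquad b^{-2}\le\lambda\le b^{-1-\vartheta}.\tag{8}$$

Moreover, $\lambda T=1$ if $\alpha<2$, and $\lambda T\to\infty$ if $\alpha\ge2$.

On any bounded range of $\ell$, with constants depending on that range, we have $\mathbb E|\xi|\le C/b$ and $\mathbb E\psi(|\xi|)\le C\lambda$. On the same range,

$$\mathbb P(|\xi|>t)\le\frac{Ct^{-\alpha}}T,\qquad \operatorname{Law}(\xi)\ge\frac{c_R}T\,\mathrm{Leb}\ \text{ on }\{|\xi|\le R\}.\tag{9}$$

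Radial projection onto $\mathbb S$ is 1-Lipschitz outside the open unit ball, so $|u_+-u|\le\min(|\xi|,2)$. Also $|u_+-u+\xi|\le\psi(|\xi|)$ and $\log(1+|\xi|^2)\le\psi(|\xi|)$. Thus, on a bounded range of $\ell$ and under Assumption 2.2,

$$\mathbb E(u_+-u)=-\frac{\nabla\mathcal L(u)}\rho+O(\lambda),\qquad \mathbb E|u_+-u|^2+\mathbb E|\ell_+-\ell|\le C\lambda.\tag{10}$$

### B.2. Reduction to bounded $\ell$

The next two lemmas use only Assumption 2.1. They also apply to the layer (3), with $V$ summed over the units and conditions on $\ell$ imposed on every unit.

**Lemma B.1.** *Put $R=\sqrt{\rho/b}$ and $V=R+M_0[2-R]^++M_0\rho^{-1/2}$. If $M_0$ is a large enough constant, then $PV\le(1-\lambda)V+C\lambda$. Moreover, for all $K,\epsilon>0$ there is $A$ such that $V(w_0)\le K$ implies $\mathbb P(|\ell_N|>A)\le\epsilon$ at $N=\lceil1/\lambda\rceil$.*

*Proof.* Let $\Lambda=\sqrt{1+|\xi|^2}$, so that $R_+=(1-\lambda)R\Lambda$. Then
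$$\mathbb ER_+\le(1-\lambda)R+R\,\mathbb E\psi(|\xi|),\qquad [2-R_+]^+\le(1-\lambda)[2-R\Lambda]^++2\lambda.$$
If $\rho\ge1$, we also have $\rho_+^{-1/2}\le(1-\lambda)\rho^{-1/2}+3\lambda$. We absorb the excess $R\,\mathbb E\psi(|\xi|)$ in three ranges.

- If $\rho\ge b$, it is at most $C\lambda/R\le C\lambda$, by (7) and (8).
- If $1\le\rho<b$, it is at most $CR\phi(\rho)$. The second term of $V$ compensates, since $[2-R\Lambda]^+\le2-R-R\min(\Lambda-1,1)$ and $\mathbb E\min(\Lambda-1,1)\ge c\phi(\rho)$.
- If $\rho<1$, it is at most $R\,\mathbb E|G|/\rho\le C\rho^{-1/2}$. The third term compensates, since $\mathbb E\Lambda^{-1}\le1-c$ gives $\mathbb E\rho_+^{-1/2}\le(1-\lambda-c/2)\rho^{-1/2}$.

This proves the drift inequality. It gives $\mathbb ER_N\le K+C$, which controls the upper tail of $\ell_N$.

For the lower tail, (2) gives $\rho_+^2\ge(1-\lambda)^4(\rho^2+2|G|^2)$, so $\rho_N^2\ge c\sum_{k<N}|G_k|^2$. For fixed $t\ge1$, (7) and (8) bound the conditional mean of $\exp(-t^2|G_k|^2/b^2)$ by $1-ct\lambda$. Therefore
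$$\mathbb P\Big(\sum_{k<N}|G_k|^2\le b^2/t^2\Big)\le e^{1-ct}.$$
Choose $t$ large. ∎

Define the **overlap**
$$\omega_k(w,w')=\inf_E\big(P^k(w,E)+P^k(w',E^c)\big)=1-\operatorname{dist}_{\rm TV}\big(P^k(w,\cdot),P^k(w',\cdot)\big).$$
It is nondecreasing in $k$. Call a measure $Q$ on pairs a **sub-coupling** of $P^j(w,\cdot)$ and $P^j(w',\cdot)$ if its marginals are dominated by these laws. The infimum formula then gives

$$\omega_{j+k}(w,w')\ge\int\omega_k\,dQ.\tag{11}$$

**Lemma B.2.** *There is a constant $A_*$ with the following property. Suppose $\omega_N\ge\epsilon>0$ on all pairs with $|\ell|,|\ell'|\le A_*$, where $N$ and $\epsilon$ may depend on $\lambda$. Then there is a unique stationary law $\pi$. It satisfies $\pi(V)\le C$ and*
$$\operatorname{dist}_{\rm TV}(P^k(w,\cdot),\pi)\le C(1+V(w))\exp\Big(-\frac{c\,\epsilon k}{N+1/\lambda}\Big).$$

*Proof.* We follow Hairer & Mattingly (2011). Put $N'=N+\lceil1/\lambda\rceil$. Lemma B.1 gives $P^{N'}V\le V/2+C_0$ for a constant $C_0\ge1$. By that lemma and (11), a suitable $A_*$ ensures $\omega_{N'}\ge\epsilon':=\epsilon/4$ whenever $S:=V(w)+V(w')\le8C_0$.

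Let $a=\epsilon'/(4C_0)$ and use the metric $\mathbf 1_{w\ne w'}(1+aS)$. Under a maximal coupling, its mean after $N'$ steps is at most
$$1-\omega_{N'}+aS/2+\epsilon'/2.$$
This is at most $(1-\epsilon'/6)(1+aS)$, as one checks separately for $S\le8C_0$ and $S>8C_0$. The associated transport distance is a weighted total variation distance, which is complete on laws with finite $V$-moment. The contraction principle gives $\pi$ and the estimate. Convergence from every point gives uniqueness, and the drift inequality gives $\pi(V)\le C$. ∎

## C. Proof of descent and confinement

Appendices C–F use Assumptions 2.1–2.3. For each arrow $i\to j$, fix a closed cap $K_{ij}\subset H_i\cap U_j$ of positive radius. Choose $r_0>0$ so small that:

- $B_i(2r_0)\subset U_i$;
- $\langle u,v\rangle\ge c$ for $u\in B_i(r_0)$ and $v\in K_{ij}$;
- the following holds, which is possible since $z_i$ is non-degenerate:

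$$\langle u-u',\nabla\mathcal L(u)-\nabla\mathcal L(u')\rangle\ge c|u-u'|^2\qquad(u,u'\in B_i(r_0)).\tag{12}$$

By (7) and (8), there is a constant $A_0$ such that $\mathbb E(\ell_+-\ell)\le-\lambda$ when $\ell\ge A_0$, and $\mathbb E(\ell_+-\ell)\ge\lambda$ when $\ell\le-A_0$ and $\rho\ge1$. Call a compact interval $I$ **admissible** if $\alpha<2$ or $I\supset[-A_0,A_0]$. Write $I^\delta$ for its closed $\delta$-neighborhood.

**Lemma C.1.** *Let $I$ be admissible and $\delta>0$. Let $(S,S')$ be either $(\mathbb S,\mathbb S)$ or $(B_i(r),B_i(r'))$ with $0<r<r'\le r_0$. A chain started in $S\times I$ leaves $S'\times I^\delta$ within $k$ steps with probability at most $Ck/T$.*

*Proof.* Let $\sigma$ be the exit time and fix $p>\max(\alpha,2)$. For every $\varepsilon>0$, Taylor's formula and Young's inequality give
$$([F+\Delta]^+)^p\le([F]^+)^p+p([F]^+)^{p-1}(\Delta+\varepsilon|\Delta|)+C_\varepsilon|\Delta|^p.$$
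Suppose a function $F$ of the state is initially nonpositive, and on $S'\times I^\delta$ its increment $\Delta$ satisfies

$$\mathbb E|\Delta|^p\le C/T,\qquad \mathbb E\Delta\le-\varepsilon\,\mathbb E|\Delta|\ \text{ wherever }F>0.\tag{13}$$

Then $\mathbb E([F_{k\wedge\sigma}]^+)^p\le Ck/T$. By Markov's inequality, $F_{k\wedge\sigma}$ exceeds a given positive constant with probability at most $Ck/T$.

In the case of caps, take $F=|u-z_i|^2-r^2=2-r^2-2\langle u,z_i\rangle$. The moment bound in (13) follows from (9). Where $F>0$, (10) and (12) give $\mathbb E\Delta\le-c/b$, while $\mathbb E|\Delta|\le C/b$. This controls exit of the direction.

If $\alpha\ge2$, take also $F=\ell-\max I$ and $F=\min I-\ell$. By (8) and (9),
$$\mathbb E|\Delta|^p\le C\lambda^p+C\,\mathbb E\log^p(1+|\xi|^2)\le C/T.$$
The drift condition follows from (10) and the choice of $A_0$.

If $\alpha<2$, (10) directly gives $\mathbb E|\ell_{k\wedge\sigma}-\ell_0|\le Ck\lambda=Ck/T$. ∎

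**Lemma C.2.** *Let $K\subset U_i$ be compact and $A,\delta>0$. There is $t_0$ such that, at $k=\lceil t_0b\rceil$,*
$$\mathbb P\big(u_k\in B_i(\delta),\ |\ell_k-\ell_0|\le\delta\big)\to1$$
*uniformly in $w_0\in K\times[-A,A]$.*

*Proof.* Stop the chain if $|\ell|>A+1$. Since $k\lambda\to0$, (10) shows that $\max_{j\le k}|\ell_j-\ell_0|\to0$ in probability, so the stopping is negligible. By (10) and Doob's inequality,
$$\max_{j\le k}\Big|u_j-u_0+\rho_0^{-1}\sum_{l<j}\nabla\mathcal L(u_l)\Big|\to0$$
in probability. By Gronwall's inequality, $u_k$ approaches the position of the gradient flow from $u_0$ at time $k/\rho_0\ge t_0e^{-A}$. The flow converges to $z_i$ uniformly on $K$, so a large $t_0$ suffices. ∎

*Proof of Theorem 4.1.* We may assume $r\le r_0$. Apply Lemma C.2 with $\delta=r/2$, and then Lemma C.1. ∎

## D. Jumps between basins

For sets of states, write $\mathcal A\Rightarrow\mathcal A'$ if, for every sufficiently small $\epsilon>0$, there is $c>0$ such that
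$$P^{2\lfloor\epsilon T\rfloor}(w,\mathcal A')\ge c\quad\text{for all }w\in\mathcal A\text{ and all small }\lambda.$$
We call this a **hop**. Only finitely many hops will be used, so they can all be given the same duration.

**Lemma D.1.** *Let $S,S',I,\delta$ be as in Lemma C.1. Let $K\subset\bigcup_jU_j$ be compact and $J$ admissible. Suppose $P(w,K\times J)\ge c/T$ for all $w\in S'\times I^\delta$. Then for all $r\in(0,r_0]$ and $\delta'>0$,*
$$S\times I\ \Rightarrow\bigcup_{j:\,U_j\cap K\ne\emptyset}B_j(r)\times J^{\delta'}.$$

*Proof.* Put $N=\lfloor\epsilon T\rfloor$. Let $\tau\ge1$ be the hitting time of $K\times J$, and $\sigma$ the exit time from $S'\times I^\delta$. For small $\epsilon$, Lemma C.1 gives $\mathbb P(\sigma>N)\ge1/2$. Hence
$$\mathbb P(\tau\le N)\ge\frac cT\sum_{k<N}\mathbb P(\tau>k,\ \sigma>k)\ge\frac{cN}T\Big(\frac12-\mathbb P(\tau\le N)\Big),$$
and so $\mathbb P(\tau\le N)\ge c'\epsilon$.

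After $O(b)=o(T)$ further steps, Lemma C.2 puts the chain in the appropriate $B_j(r/2)\times J^{\delta'/2}$ with probability $1-o(1)$. By Lemma C.1, it then remains in $B_j(r)\times J^{\delta'}$ until time $2N$ with probability at least $1-C\epsilon$. ∎

**Lemma D.2.** *Let $A\ge A_0$. There is $A'\ge A$ such that the following hold for every $r\in(0,r_0]$.*

*(a) $\mathbb S\times[-A,A]\Rightarrow\bigcup_jB_j(r)\times[-A',A']$.*

*(b) If $i\to j$, then $B_i(r_0/2)\times[-A,A]\Rightarrow B_j(r)\times[-A',A']$.*

*(c) If $\alpha<2$, a fixed number of hops leads from every state in $B_i(r_0/2)\times[-A,A]$ to $B_i(r)\times[A+1-r,A+1+r]$.*

*Proof.* By (9), the hypothesis of Lemma D.1 holds whenever the target is reached by a bounded set of $\xi$ of volume at least $c$. The map $\xi\mapsto u_+$ is a 1-Lipschitz bijection onto the open hemisphere around $u$. So a subset of that hemisphere has a preimage of at least its own volume.

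For (a), choose $K$ with complement so small that $K$ fills half of every cap of angle $\pi/4$. Such a cap is reached with $|\xi|\le1$. For (b), take $K=K_{ij}$. In both cases $\xi$ is bounded, so $\ell$ changes by a bounded amount.

For (c), fix an integer $n_0$ with $(2A+1)/n_0\le\frac12\log(1+r_0^2)$, and fix $0<\delta<\min(r,1/(4n_0))$. Cover $[-A,A]$ by finitely many intervals $[a-\delta,a+\delta]$ with $|a|\le A$. For each, put $\Delta=(A+1-a)/n_0$ and $a_l=a+l\Delta$.

From $B_i(r_0)\times[a_l-2\delta,a_l+2\delta]$, the steps with $|\xi|\le r_0$ and $|\ell_+-a_{l+1}|\le\delta/2$ form a set of volume at least $c$. They land in $B_i(2r_0)\subset U_i$. Lemma D.1 gives
$$B_i(r_0/2)\times[a_l-\delta,a_l+\delta]\Rightarrow B_i(r/2)\times[a_{l+1}-\delta,a_{l+1}+\delta].$$
Concatenate these $n_0$ hops. ∎

**Lemma D.3.** *For all $i,i'$ there are paths $i\to j\to l$ and $i'\to j'\to l$ with a common endpoint.*

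*Proof.* Shorter paths can be padded with loops. If $z_{i'}\ne-z_i$, then $H_i\cap H_{i'}$ is open and nonempty, so it meets a basin.

Now let $z_{i'}=-z_i$. If there is a third minimum $z_j$, its open basin meets one of the two hemispheres, say $H_i$. Then $i\to j$, and the first case applies to $j$ and $i'$. If there is no third minimum, Assumption 2.3 gives $i\to i'$ or $i'\to i$. ∎

## E. Coupling within a basin

For two states put $\theta=|u-u'|$ and $h=|\ell-\ell'|$. Call a set of pairs, possibly depending on $\lambda$, **good** if $\omega_{\lceil CT\rceil}\ge c$ on it for some constants $c,C$. We will show that all pairs near one minimum with bounded $\ell$ form a good set. The general plan of contracting first and merging at the end is that of Roberts & Rosenthal (2002).

### E.1. Merging very close states

**Lemma E.1.** *For every $A$, we have $\omega_2\ge c$ on pairs with $|\ell|,|\ell'|\le A$ and $h+\theta\le b^{-3}$.*

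*Proof.* Let $\varepsilon=1/b$. Write the first step as $w_1=(1-\lambda)|w|(u+\varepsilon a)$ with $a\in u^\perp$. The second gradient step is orthogonal to $w_1$. So for some $a'\in u^\perp$,
$$w_2=(1-\lambda)^2|w|\big(u+\varepsilon(a+a')-\varepsilon^2\langle a,a'\rangle u\big).$$
By Assumption 2.1, the law of $(a,a')$ dominates $c\,\mathrm{Leb}$ on $\{|a|,|a'|\le2\}$.

Put $s=a+a'$ and $t=-\langle a,a'\rangle=(|a-a'|^2-|s|^2)/4$. Polar coordinates in $a-a'$ show that the law of $(s,t)$ dominates $c\,\mathrm{Leb}$ on $\{|s|\le1,\ 1\le t\le2\}$. Thus the law of $(1-\lambda)^{-2}w_2$ dominates $c$ times the uniform law on the cylinder
$$\mathcal C(w)=|w|\,\{(1+\varepsilon^2t)u+\varepsilon s:\ s\in u^\perp,\ |s|\le1,\ 1\le t\le2\}.$$
A similarity that moves its points by $O(\varepsilon^3|w|)$ carries $\mathcal C(w)$ to $\mathcal C(w')$. The two cylinders therefore share a fraction $1-o(1)$ of their volumes. ∎

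### E.2. Contraction under a common batch

**Lemma E.2.** *For every $A$ there are $M,c>0$ and $r_1\in(0,r_0]$ with the following property. Put*
$$\kappa=\sqrt{M\lambda b},\qquad D=\sqrt{h^2+\kappa^2\theta^2}.$$
*If two states in $B_i(r_1)\times[-A,A]$ are updated with the same batch, then*
$$\mathbb ED_+\le D-c\lambda(h+\theta).$$

*Proof.* Assume $D>0$. By (8), $\kappa\to0$ for fixed $M$, so we may suppose $\kappa\le1$. The constants below do not depend on $M$ or $r_1$.

Write $G=G(u)$, $G'=G(u')$ and $H=|G-G'|/\theta$, with $H=0$ if $\theta=0$. By Assumptions 2.1 and 2.2 and the integration leading to (7),

$$\mathbb E\big[\psi(|G|/b)+\psi(|G'|/b)+\psi(H/b)\big]\le C\lambda,\qquad \mathbb E(|G'|+H)\le C.\tag{14}$$

*The norms.* We have $\ell_+=2\log(1-\lambda)+F(\ell,|G|/b)$, where $F(\ell,g)=\log(e^\ell+g^2e^{-\ell})$. With $t=ge^{-\ell}$,
$$\partial_\ell F=\frac{1-t^2}{1+t^2},\qquad 0\le\partial_gF\le C\min(g,1).$$
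It follows that $h_+\le(1-a)h+a'\theta$, where
$$a=e^{-2A}\frac{|G|^2}{b^2}\mathbf 1_{|G|\le e^{-A}b},\qquad a'=C\min\Big(\frac{\max(|G|,|G'|)}b,1\Big)\frac Hb.$$
Here $0\le a\le1$, and (7) gives $\mathbb Ea\ge c\lambda$. Since $\min(s,1)t\le\psi(s)+\psi(t)$, (14) gives $\mathbb Ea'\le C\lambda$.

*The directions.* Write $u-u'-\xi+\xi'=\bar v+\chi$, with $\bar v$ deterministic and $\mathbb E\chi=0$. Then $\theta_+\le|\bar v+\chi|$. By (12) and $|\nabla\mathcal L(u')|\le Cr_1$,
$$|\bar v|\le(1-c/b)\theta+Cr_1h/b,\qquad\text{hence}\qquad |\bar v|^2\le(1-c/b)\theta^2+Cr_1^2h^2/b.$$
Also $|\chi|\le C\big(\theta(H+1)+h(|G'|+1)\big)/b$. We have $\psi(st)\le s\psi(t)$ for $s\le1$, and $\psi(s+t)\le4\psi(s)+4\psi(t)$. Since $\kappa\theta\le D$, $\kappa h\le D$ and $b^{-2}\le\lambda$, (14) yields

$$D\,\mathbb E\psi(\kappa|\chi|/D)\le C\lambda\kappa(\theta+h).\tag{15}$$

*Combining the two.* For vectors $v,\zeta$ with $|v|\le2D$,
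$$|v+\zeta|\le\frac{D^2+|v|^2}{2D}+\frac{\langle v,\zeta\rangle}D+3D\,\psi(|\zeta|/D).$$
For $|\zeta|\le D$, this follows from $|v+\zeta|\le(D^2+|v+\zeta|^2)/(2D)$. For $|\zeta|>D$, it follows from the triangle inequality.

Apply it to $v=((1-a)h,\kappa\bar v)$ and $\zeta=(0,\kappa\chi)$. Here $|v|\le2D$, $\mathbb E\langle v,\zeta\rangle=0$ and $D_+\le|v+\zeta|+a'\theta$. Using (15), $\kappa^2/b=M\lambda$ and $D\le h+\kappa\theta$, we get
$$\mathbb ED_+-D\le\frac\lambda D\Big[-ch^2-cM\theta^2+CMr_1^2h^2+C(\theta+\kappa h)(h+\kappa\theta)\Big].$$
Choose $M$ large, then $r_1$ small, then $\lambda$ small. The bracket is then at most $-c'(h+\theta)^2$. Since $D\le h+\theta$, the lemma follows. ∎

### E.3. Equalizing the norms by a jump

When $\alpha<2$, Lemma E.2 gains only a constant factor before the chain may leave the basin. The next lemma gains a factor of order $\kappa$ instead.

Fix $A\ge A_0$, and take $r_1,\kappa,D$ from Lemma E.2 for the range $A+1$. Let $\mathcal X(r,a,\tau)$ be the set of pairs of states in $B_i(r)\times[-a,a]$ with $D\le\tau$.

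**Lemma E.3.** *Let $0<r<r'\le r_1$ and $A\le a<a'\le A+1$. There are $c_1,C_1>0$ such that the following holds whenever $0<\tau=\tau(\lambda)\le c_1\lambda T$. If $\mathcal X(r',a',C_1\kappa\tau)$ is good, then so is $\mathcal X(r,a,\tau)$.*

*Proof.* Let $\mathcal O$ be the set of states with $u\in B_i((r+r')/2)$ and $|\ell|\le(a+a')/2$. Fix $s>0$ so small that a step from $\mathcal O$ with $|\xi|\le4s$ ends in $B_i(r')\times[-a',a']$.

*Waiting.* Start from a pair in $\mathcal X(r,a,\tau)$ and use common batches. Let $\sigma$ be the first time at which either chain is outside $\mathcal O$ or has just made a step with $|\xi|\ge s$. By Lemma C.1 and (9), there is a constant $\epsilon>0$ such that $N=\lfloor\epsilon T\rfloor$ satisfies $\mathbb P(\sigma\le N)\le1/4$. Summing Lemma E.2 gives
$$\sum_{k<N}\mathbb E[h_k+\theta_k;\,k<\sigma]\le C\tau/\lambda.$$
Let $\mathcal F$ be the set of pairs in $\mathcal O^2$ with $h+\theta\le\Theta:=C_2\tau/(\lambda T)$. For a large constant $C_2$, Markov's inequality gives

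$$\sum_{k<N}\mathbb P\big(k<\sigma,\ (w_k,w_k')\in\mathcal F\big)\ge N/2.\tag{16}$$

*Jumping.* For a pair in $\mathcal F$, choose the rotation $O$ in the plane of $u,u'$ with $Ou=u'$. It satisfies $\|O-\mathrm{Id}\|=\theta$. For $\xi\in u^\perp$ with $2s\le|\xi|\le3s$, define
$$\xi'=\sqrt{e^{\ell-\ell'}(1+|\xi|^2)-1}\ \frac{O\xi}{|\xi|}.$$
Since $h\le C_2c_1$, a small $c_1$ ensures that $s\le|\xi'|\le4s$, and that $\xi\mapsto\xi'$ is injective with Jacobian between two positive constants. These two steps give $h_+=0$ and $\theta_+\le C(h+\theta)$. As $\lambda T\ge1$, the new pair lies in $\mathcal X(r',a',C_1\kappa\tau)$.

Let $Q_1$ be the image on pairs of the measure $cT^{-1}d\xi$ on the annulus. By (9), for small $c$ it is a sub-coupling of mass at least $c'/T$. It uses only steps of size at least $s$.

*Conclusion.* Let $Q_0$ be the common-batch kernel restricted to $\max(|\xi|,|\xi'|)<s$. The kernels $Q_0$ and $Q_1$ use disjoint sets of steps in each marginal, so $Q_0+\mathbf 1_{\mathcal F}Q_1$ is a sub-coupling. By hypothesis, $\omega_{N_1}\ge c$ on $\mathcal X(r',a',C_1\kappa\tau)$ for some $N_1=O(T)$. Iterating (11) and using (16),
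$$\omega_{N+N_1}\ge\sum_{k<N}Q_0^k\big(\mathbf 1_{\mathcal F}\,Q_1\omega_{N_1}\big)\ge\frac N2\cdot\frac{c'}T\cdot c.$$
The right side is bounded below by a positive constant. ∎

**Proposition E.4.** *For each $i$ and $A_1\ge A_0$, the set $(B_i(r_0/2)\times[-A_1,A_1])^2$ is good.*

*Proof.* Take $A=A_1+2$ above, and fix an integer $J$ with $(J-1)\vartheta/2>3$. Since $\kappa\le Cb^{-\vartheta/2}$ and $h+\theta\le2D/\kappa$, Lemma E.1 shows that $\mathcal X(r_1,A+1,C\kappa^J)$ is good for every constant $C$.

Divide $[r_1/2,r_1]$ and $[A,A+1]$ into $J$ equal parts, and apply Lemma E.3 once for each part. Starting from a constant $\tau$, the later thresholds are $O(\kappa),\dots,O(\kappa^{J})$, so they automatically meet its size condition. We conclude that $\mathcal X(r_1/2,A,\tau)$ is good for every constant $\tau$ with $\tau\le c_1\lambda T$.

If $\alpha\ge2$, then $\lambda T\to\infty$, so we may take $\tau=2A+2$. This covers all pairs in $B_i(r_1/2)\times[-A,A]$. By Lemma C.2, two independent chains are both there after $\lceil t_0b\rceil$ steps with probability $1-o(1)$.

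If $\alpha<2$, take $\tau=c_1$. Apply Lemma D.2(c) to two independent chains with $r<\min(r_1/2,c_1/4,1)$. At a common time $O(T)$, the pair lies in $\mathcal X(r_1/2,A,c_1)$ with probability at least $c$.

In both cases (11) finishes the proof. ∎

## F. Proofs of Theorem 4.2 and its corollaries

*Proof of Theorem 4.2.* Start two independent chains with $|\ell|,|\ell'|\le A_*$. Use one hop from Lemma D.2(a), followed by two hops from Lemma D.2(b) along the paths of Lemma D.3. With probability at least $c$, both chains then lie in the same set $B_l(r_0/2)\times[-A_1,A_1]$, where $A_1$ is a constant.

By Proposition E.4 and (11), $\omega_{\lceil CT\rceil}\ge c$ for the starting pair. Since $1/\lambda\le T$, Lemma B.2 gives existence, uniqueness and part (i).

For (ii), the bound $\pi(V)\le C$, Lemma B.1 and stationarity give $\pi(|\ell|\le A)\ge1/4$ for a constant $A$. Pad the paths to $j$ with loops so that they have equal length. By Lemma D.2(a) and (b), there is a fixed time at which the chain lies in $B_j(r)\times\mathbb R$ with probability at least $c$, from every state with $|\ell|\le A$. Integrate against $\pi$. ∎

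*Proof of Corollaries 4.3 and 4.4.* The upper bound is Theorem 4.2(i). For the lower bound, start chains at $(z_1,0)$ and $(z_2,0)$. By Lemma C.1, their laws at time $k$ are at distance at least $1-Ck/T$. For $k<T/(2C)$, they cannot both be within $1/4$ of $\pi$. Corollary 4.4 now follows from Theorem 3.2. ∎

## G. Proof of Theorem 4.5

By Theorem 3.2, each unit has tail index $n-1\ge3$, so $b=\lambda^{-1/2}$. By Lemma B.2, it suffices to bound $\omega_{5m}$ below by a power of $\lambda$ for states with all $|\ell^j|\le A_*$.

Rescale by $\tilde w_k^j=(1-\lambda)^{-k}\sqrt{(1-\lambda)/(\eta b)}\,w_k^j$. The initial norms lie in $[R^{-1},R]$, where $R=e^{A_*/2}$. By (4), with $b_k=(1-\lambda)^{2k}b$,

$$\tilde w^j_{k+1}=\tilde w^j_k-\frac{X^\top\Pi^jq^j}{b_k\sqrt n\,|\Pi X\tilde w^j_k|}.\tag{17}$$

We regard $(X,q)$ as a control. Let $\Phi$ map the controls of the first $5m$ steps, a point of $\mathbb R^N$ with $N=5mn(d+m)$, to the rescaled weights at time $5m$. Applying (5) at each step shows that the law of the controls dominates a constant multiple of Lebesgue measure on each bounded set.

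### G.1. Steering to a common target

Choose a unit vector $\nu$ whose inner products with $e_1$ and with all initial directions have modulus at least $2c_0$. A volume estimate shows that this is possible with $c_0=c_0(d,m)>0$.

Let $\mathcal T\subset\mathbb R^{dm}$ be the closed ball of radius $r$ centered at $(9Re_1,\dots,9Re_1)$. Take the constant $r\le1/2$ so small that every unit of every point of $\mathcal T$ has direction within $c_0$ of $e_1$. The ball $\mathcal T$ is the same for all initial states under consideration.

*Moving one unit.* Since $n\ge4$, there are orthonormal vectors $p_1,p_2,p_3\in\mathbf 1^\perp$. Let $u$ be the current direction of unit $j$, and let $s\perp u$. Use
$$X=b_k^{-1}p_1u^\top-|\tilde w^j_k|\,p_2s^\top+p_3(\nu-\langle\nu,u\rangle u)^\top,\qquad q^j=\sqrt n\,p_2,\qquad q^l=0\ \ (l\ne j).$$
By (17), this adds $s$ to unit $j$ and leaves the other units fixed. We have $|\Pi Xu|=1/b_k$. For any other direction $u'$ with $|\langle\nu,u'\rangle|\ge c_0$,

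$$|\Pi Xu'|\ge\max\big(b_k^{-1}|\langle u,u'\rangle|,\ c_0-|\langle u,u'\rangle|\big)\ge c/b.\tag{18}$$

*Reaching the target.* Three such moves, each turning by at most $\pi/3$, bring a unit to $te_1$ with $R^{-1}\le t\le8R$. Write its target as $a_1e_1+a_\perp$, where $a_1\ge t+R/2$. Two more moves reach it:
$$s_1=\tfrac12a_\perp+\sqrt{t(a_1-t)+\tfrac14|a_\perp|^2}\ e_2,\qquad s_2=(a_1-t)e_1+a_\perp-s_1.$$
They are allowed, because $s_1\perp e_1$ and $s_2\perp te_1+s_1$.

Move the units one after another. Every resting unit is at its initial position or at its target, so (18) always applies. We obtain a map $\Gamma:\mathcal T\to\mathbb R^N$ with $\Phi\circ\Gamma=\mathrm{id}$. It is bounded and Lipschitz, uniformly in $\lambda$ and in the initial state.

### G.2. From steering to a density bound

By (18), the one-step map (17) has derivative $O(b)$, in state and control, within distance $c/b$ of these trajectories. Put $K=b^{5m+2}$. By induction over the $5m$ steps, $\Phi$ is $K$-Lipschitz on the ball of radius $1/K$ around each $\Gamma(a)$.

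For $|v|\le r/(2K)$, the map $\Phi_v(a)=\Phi(\Gamma(a)+v)$ is therefore $CK$-Lipschitz on $\mathcal T$ and within $r/2$ of the identity. By Brouwer's fixed point theorem, its image contains the concentric ball $\mathcal T'$ of radius $r/2$. So for Borel $E\subset\mathcal T'$,
$$\mathrm{Leb}(\Phi_v^{-1}E)\ge(CK)^{-dm}\,\mathrm{Leb}(E).$$
Integrating over $v$ and applying Fubini's theorem gives
$$cK^{-N-dm}\,\mathrm{Leb}(E)\le\int_{\mathcal T}\mathrm{Leb}\Big\{|v|\le\frac r{2K}:\Phi(\Gamma(a)+v)\in E\Big\}\,da\le C\,\mathbb P(\tilde w_{5m}\in E).$$

This holds with the same $\mathcal T'$ for every initial state with all $|\ell^j|\le A_*$. Hence $\omega_{5m}\ge cK^{-N-dm}$ on pairs of such states. Lemma B.2 gives the theorem with $\beta=1+\frac12(5m+2)(N+dm)$. ∎
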